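\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\lambda_{\mathrm{lin}}}
\newcommand{\glob}{\lambda_{\mathrm{glob}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\length}{L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Penalized principal curves under varying noise: stability and minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a straight segment minimizes the penalized principal curves functional (squared distance plus a multiple of length) for data scattered around it. The noise is centered and orthogonal to the segment, and its law may change from point to point. The second variation computed by Kirov and Slep\v{c}ev gives the penalty at which the segment becomes linearly stable. We determine the factor by which this penalty must be increased, in the worst case, to make the segment a global minimizer among curves with the same endpoints. In the plane the factor is exactly $3+2\sqrt2$, and it is exactly $4$ if the noise is required to be symmetric or Gaussian. In $\R^d$ it is $(1+o(1))(\log d)^2/\pi^2$, even for data with constant linear density and identity noise covariance. The same factors hold for curves with free endpoints, once noiseless data that keep the two ends in equilibrium are added.
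\end{abstract}
\medskip

\textbf{Classification.} 49Q20, 65D10, 62G99, 42B25

\section{Introduction}

We are concerned with the amount of regularization needed to keep a fitted curve from following the noise in the data. The question goes back to the principal curves of Hastie and Stuetzle \cite{HS}, which Duchamp and Stuetzle \cite{DS} showed to be saddle points of the mean squared distance. A standard remedy is to constrain or penalize the length \cite{KKLZ, LS}, as in the average-distance problem \cite{BOS}.

Kirov and Slep\v{c}ev \cite{KS} quantified the effect of a length penalty $\lambda$. If planar data have linear density $\alpha$ along a stationary segment and root mean square distance $H$ from it, the segment is linearly stable exactly when $\lambda\ge 2\alpha H^2$. They interpret this as the onset of overfitting and base their choice of parameters on it. The criterion is pointwise, and it allows the law of the noise to vary along the segment. The functional is not convex, however, so the criterion does not say whether the segment is a minimizer.

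Our first aim is to prove lower bounds on the energy of arbitrary curves which turn the stability criterion into a criterion for global minimality. We assume throughout that the noise is centered and orthogonal to the segment, and that the endpoints are fixed or held in place by noiseless data. We show that the segment is a global minimizer, in every dimension, if
\[ \lambda\ \ge\ (3+2\sqrt2)\cdot 2\alpha H^2 \quad\text{along the segment.} \]
For symmetric noise in the plane, $3+2\sqrt2$ can be replaced by $4$. In $\R^d$, linear stability involves only the largest eigenvalue of the noise covariance, which can be as small as $H^2/(d-1)$. We show that $(1+o(1))(\log d)^2/\pi^2$ times this smaller threshold still suffices.

Our second aim is to show that none of these three factors can be improved. Below them we construct data for which the segment is beaten by graphs of arbitrarily small slope. So even local minimality, in the Lipschitz norm, does not follow from linear stability.

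The mechanism is as follows. When the segment is deformed into a flat graph $f$, a data point $(x,y)$ gains approximately
\[ \max_h \big( 2y\cdot(f(x+h)-f(x))-h^2\big), \]
apart from a term of mean zero. The second variation replaces the increment of $f$ by $hf'(x)$. But the size of $y$ selects the scale $h$, and noise whose law depends on $x$ can select a different scale at each point. Such noise responds to a maximal function of $f'$. The three factors are squared norms of maximal operators. The main work is to show that steep and backtracking curves do not increase them.

\subsection{Outline}
Section \ref{sec:basic} contains the setting and the main theorems. The lower bounds on the energy are proved in Section \ref{sec:min}, and the examples are constructed in Section \ref{sec:ex}. Section \ref{sec:dc} discusses the scope of the results and earlier work. Appendix \ref{app} contains a maximal inequality needed in high dimensions.

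\section{The thresholds and basic properties}\label{sec:basic}

In this section we define the two thresholds, state the results, and reduce global minimality to one geometric inequality. The letter $C$ denotes absolute constants, and logarithms are natural.

\subsection{Data around a segment}
For a rectifiable curve $\gamma$ in $\R^d$ with image $\Gamma$, and $\lambda>0$, let
\begin{equation}\label{ppc}\tag{PPC}
E^\lambda_\mu(\gamma)=\int d(z,\Gamma)^2\,d\mu(z)+\lambda\length(\gamma).
\end{equation}
We write $d=n+1\ge2$, $z=(x,y)\in\R\times\R^n$ and $e=(1,0)$, and denote by $\gamma_0$ the segment $[0,T]\times\{0\}$. Let $\mathcal M_d$ be the class of finite measures
\[ \mu=\alpha(x)\,dx\,\mu_x(dy)\quad\text{on } [0,T]\times\R^n,\qquad T>0, \]
where each $\mu_x$ is a probability measure with mean zero and covariance $\Sigma(x)$, and $0<\esssup\alpha H^2<\infty$ for $H^2=\tr\Sigma$.

The second variation of \eqref{ppc} at $\gamma_0$, in a normal direction $v$ vanishing at the endpoints, is
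\begin{equation}\label{2var}
\int_0^T \lambda|v'|^2+2\alpha\,\big(|v|^2-v'\cdot\Sigma v'\big)\,dx;
\end{equation}
see \cite[Section 2.5]{KS}. No regularity of $\mu$ is needed here. Indeed, if $\Gamma_t$ is the graph of $tv$, the quotient $t^{-2}(|y|^2-d(z,\Gamma_t)^2-2ty\cdot v(x))$ is $O(1+|y|^2)$ and tends to $(y\cdot v'(x))^2-|v(x)|^2$. Testing with rapidly oscillating $v$, as in \cite[Section 3.1.2]{KS}, shows that \eqref{2var} is nonnegative for all $v$ if and only if
\[ \lambda\ \ge\ \lin(\mu):=2\esssup_x\ \alpha(x)\|\Sigma(x)\|, \]
where $\|\cdot\|$ is the operator norm. In the plane $\lin=2\esssup\alpha H^2$. We compare $\lin$ with
\[ \glob(\mu):=\inf\{\lambda>0:\ \gamma_0\text{ minimizes }E^\lambda_\mu\text{ among curves with the same endpoints}\}. \]

If the endpoints are free, the length term pulls them inward, and data beyond the ends must balance it. We call a finite, compactly supported measure $\nu$ on $(\R\setminus(0,T))\times\{0\}$ \emph{balancing} if
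\begin{equation}\label{balance}
\int(-x)_+\,d\nu=\int(x-T)_+\,d\nu=\frac\lambda2 .
\end{equation}
An example is a constant density $\alpha_0$ on an interval of length $\sqrt{\lambda/\alpha_0}$ at each end.

\subsection{Main results}

\begin{theorem}\label{thm:min}
There is an absolute constant $C$ with the following property. Let $\mu\in\mathcal M_d$, and assume one of the conditions
\begin{enumerate}
\item[(i)] $\lambda\ge(3+2\sqrt2)\cdot2\esssup\alpha H^2$;
\item[(ii)] $d=2$, every $\mu_x$ is symmetric about $0$, and $\lambda\ge4\lin$;
\item[(iii)] $\lambda\ge\big(\frac1\pi\log d+C(\log d)^{1/3}\big)^2\lin$;
\item[(iv)] every $\mu_x$ is Gaussian (possibly degenerate), and $\lambda\ge C\lin$.
\end{enumerate}
Then $\gamma_0$ minimizes $E^\lambda_\mu$ among curves with the same endpoints. For every balancing $\nu$, it also minimizes $E^\lambda_{\mu+\nu}$ among all curves.
\end{theorem}

\begin{theorem}\label{thm:ex}
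In each of the cases below there exist $\mu\in\mathcal M_d$ with the listed properties and Lipschitz functions $f_k:[0,T]\to\R^n$, with $f_k(0)=f_k(T)=0$ and $\|f_k'\|_\infty\to0$, whose graphs have lower energy $E^\lambda_\mu$ than $\gamma_0$ for all $\lambda\le c\,\lin(\mu)$.
\begin{enumerate}
\item[(i)] $d\ge2$ and $0<c<3+2\sqrt2$. The measure is compactly supported in a plane, and $\alpha\equiv H\equiv1$.
\item[(ii)] $d=2$ and $0<c<4$. Every $\mu_x$ is Gaussian, and $\alpha H^2\equiv1$.
\item[(iii)] $d\ge2$ and $0<c<\pi^{-2}\log^2(2d-1)$. The measure is compactly supported, every $\mu_x$ is symmetric, $\alpha\equiv1$ and $\Sigma\equiv I$.
\end{enumerate}
\end{theorem}

The graphs contain the endpoints of $\gamma_0$, so they also beat $\gamma_0$ for $E^\lambda_{\mu+\nu}$ when $\nu$ is balancing. Together the theorems give
\[ \sup_{\mathcal M_2}\frac{\glob}{\lin}=3+2\sqrt2,\qquad
\sup_{\mathcal M_d}\frac{\glob}{\lin}=\frac{\log^2d}{\pi^2}+O\big((\log d)^{4/3}\big), \]
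and the planar supremum over symmetric noise, or over Gaussian noise, equals $4$.

\subsection{Reduction to branched curves}
The \emph{gain} of a compact set $\Gamma$ is
\[ G(\Gamma)=\int\big(|y|^2-d(z,\Gamma)^2\big)\,d\mu(z). \]
It increases with $\Gamma$. A \emph{branched curve} over $[0,T]$ is the union $\Gamma$ of a trunk and finitely many branches. The trunk is an arc-length parametrized curve $\gamma=(s,v):[0,L]\to\R\times\R^n$ with $s(0)=0$ and $s(L)=T$. The branch $\Gamma_j$ is a curve of length $\ell_j$ starting at a point $\gamma(p_j)$. We put $\ell=\sum_j\ell_j$ and call $\Delta=L-T+\ell$ the \emph{excess}. Branched curves over other intervals are defined in the same way.

\begin{lemma}\label{lem:red}
If $G(\Gamma)\le\lambda\Delta$ for all branched curves over intervals containing $[0,T]$, then both conclusions of Theorem \ref{thm:min} hold.
\end{lemma}

\begin{proof}
For fixed endpoints, $E^\lambda_\mu(\gamma)-E^\lambda_\mu(\gamma_0)=\lambda\Delta-G(\Gamma)$. Now let $\tilde\gamma$ be any curve, with image $\tilde\Gamma$, and let $[a,b]$ be the range of its first coordinate. By convexity and \eqref{balance},
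\[ \int d(z,\tilde\Gamma)^2d\nu\ge\int_{x\le0}(a-x)_+^2\,d\nu+\int_{x\ge T}(x-b)_+^2\,d\nu\ge\int d(z,\gamma_0)^2d\nu+\lambda a+\lambda(T-b). \]
Hence $E^\lambda_{\mu+\nu}(\tilde\gamma)-E^\lambda_{\mu+\nu}(\gamma_0)\ge\lambda(\length(\tilde\gamma)-(b-a))-G(\tilde\Gamma)$.

Take the arc of $\tilde\gamma$ between a leftmost and a rightmost point, and prolong it by segments parallel to $e$ until it spans $[\min(a,0),\max(b,T)]$. Use it as a trunk, with the two remaining arcs of $\tilde\gamma$ as branches. This branched curve contains $\tilde\Gamma$ and has excess $\length(\tilde\gamma)-(b-a)$.
\end{proof}

Extending $\alpha$ by zero to a larger interval does not affect conditions (i)--(iv). It therefore suffices to consider branched curves over $[0,T]$.

For $x\in[0,T]$ let $t_x$ be the first time at which $s(t)=x$, and let $f(x)=v(t_x)$. The map $x\mapsto t_x$ is increasing, and $x'-x\le\int_{t_x}^{t_{x'}}(s')_+\,dt$ for $x<x'$. Consequently, for Borel $\varphi\ge0$,
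\begin{equation}\label{cov}
\int_0^T\varphi(t_x)\,dx\le\int_0^L\varphi\,(s')_+\,dt\le\int_0^L\varphi\,dt .
\end{equation}
We also use the fact that any finite family of intervals has a subfamily with the same union which covers no point more than twice.

\section{Conditions for global minimality}\label{sec:min}

Here we bound the gain by the excess. By Lemma \ref{lem:red}, the three propositions of this section prove Theorem \ref{thm:min}.

\subsection{General noise}

\begin{proposition}\label{prop:gen}
For every $\mu\in\mathcal M_d$ and every branched curve, $G(\Gamma)\le(6+4\sqrt2)\,\Delta\esssup\alpha H^2$.
\end{proposition}

\begin{proof}
Let $q=|\gamma'-e|$ on $[0,L]$ and $q=0$ elsewhere. Since $q^2=2(1-s')$ on $[0,L]$, we have $\int q^2=2(L-T)$. Consider the measure $m=q\,dt+\sum_j\ell_j\delta_{p_j}$ and its maximal function $Mm(t)=\sup m(J)/|J|$, taken over open intervals $J\ni t$. Put $a=\min(1,Mm)$. This function is $O(1/|t|)$ at infinity, so it belongs to $L^2(\R)$.

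Fix $x$ with $t_x\notin\{p_j\}$ and $a=a(t_x)<1$. Every $z'\in\Gamma$ satisfies
\[ |z'-\gamma(t_x)-he|\le a|h|, \]
with $h=t-t_x$ if $z'=\gamma(t)$, and $h=p_j-t_x$ if $z'\in\Gamma_j$. By the triangle and Cauchy--Schwarz inequalities,
\[ |(x,y)-z'|\ge\sqrt{|y-f(x)|^2+h^2}-a|h|\ge\sqrt{1-a^2}\,|y-f(x)|. \]
As $\mu_x$ is centered, $\int d(z,\Gamma)^2d\mu_x\ge(1-a^2)H(x)^2$. This holds trivially when $a=1$. By \eqref{cov},
\begin{equation}\label{Ga}
G(\Gamma)\le\esssup\alpha H^2\cdot\int a^2\,dt .
\end{equation}

We estimate the integral by the covering argument of \cite{GM, GK}. The set $\{Mm>\tau\}$ is exhausted by finite unions $U$ of intervals with $m(J)>\tau|J|$. Summing this inequality over a subfamily of overlap at most two gives
\[ 0\le\int_U(q-\tau)\,dt+\int(q-\tau)_+\,dt+2\ell. \]
We pass to the limit $U\uparrow\{Mm>\tau\}$ and integrate over $\tau\in(0,1)$, obtaining
$\int a^2\le2\int aq+\int q^2+4\ell$. Since $2aq\le(\sqrt2-1)a^2+(\sqrt2+1)q^2$,
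\[ (2-\sqrt2)\int a^2\le(2+\sqrt2)\int q^2+4\ell\le(2+\sqrt2)\cdot2\Delta . \]
Thus $\int a^2\le(6+4\sqrt2)\Delta$, and \eqref{Ga} gives the claim.
\end{proof}

\subsection{Symmetric noise in the plane}
A point above the curve profits only from rising chords, and a point below it only from falling ones. Symmetric noise divides its variance equally between the two, and this lowers the constant.

\begin{proposition}\label{prop:sym}
If $d=2$ and every $\mu_x$ is symmetric, then $G(\Gamma)\le8\Delta\esssup\alpha H^2$ for every branched curve.
\end{proposition}

\begin{proof}
\emph{Step 1. Chord slopes.} Fix $t\notin\{p_j\}$. A point of $\Gamma$ is \emph{ahead} of $t$ if it lies on $\gamma([t,L])$ or on a branch with $p_j>t$. Let $k_\pm^{\to}(t)\in[0,\infty]$ be the infimum of the numbers $k\ge0$ such that
\[ \pm(y'-v(t))\le k\,|x'-s(t)|\quad\text{for all $(x',y')$ ahead of }t . \]
Define $k_\pm^{\leftarrow}(t)$ likewise from the points behind $t$, and let $k_\pm=\max(k_\pm^\to,k_\pm^\leftarrow)$. Put $\vartheta(k)=k^2/(2+k^2)$ and $\vartheta(\infty)=1$.

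Evaluate the slopes at $t_x$, and suppose they are finite. For $y\ge0$ and $f=f(x)$, the Cauchy--Schwarz inequality gives
\[ d((x,y),\Gamma)^2+d((x,-y),\Gamma)^2\ge\frac{(y-f)_+^2}{1+k_+^2}+\frac{(y+f)_+^2}{1+k_-^2}\ge\frac{4y^2}{2+k_+^2+k_-^2}. \]
By the symmetry of $\mu_x$,
\[ \int\big(y^2-d(z,\Gamma)^2\big)d\mu_x\le H^2\frac{k_+^2+k_-^2}{2+k_+^2+k_-^2}\le H^2\sum_\pm\big(\vartheta(k_\pm^\to)+\vartheta(k_\pm^\leftarrow)\big). \]
The final bound is trivial if a slope is infinite. By \eqref{cov} it remains to prove
\begin{equation}\label{four}
\int_0^L\sum_\pm\big(\vartheta(k_\pm^\to)+\vartheta(k_\pm^\leftarrow)\big)(s')_+\,dt\le8\Delta .
\end{equation}

\emph{Step 2. The rising sun lemma.} Let $\beta_0=\arccos\frac34$. For $0<\beta<\beta_0$ define
\[ \phi_\beta^\pm(x,y)=\pm y\cos\beta-2x\sin\beta,\qquad m_j^\pm(\beta)=\max_{\Gamma_j}\phi^\pm_\beta-\phi_\beta^\pm(\gamma(p_j)). \]
Modify $\phi_\beta^\pm\circ\gamma$ by inserting, at each time $p_j$, an interval on which it rises linearly by $m_j^\pm(\beta)$, and shifting the later values accordingly. By Riesz's rising sun lemma, the derivative of this Lipschitz function has nonnegative integral over the set of times that are followed by a strictly larger value. For an original time $t$, let $S_\pm(t)$ consist of those $\beta$ for which $t$ is in this set. Integrating in $\beta$, we obtain
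\begin{equation}\label{sun}
0\le\int_0^L\Theta_\pm\,dt+\sum_j\int_0^{\beta_0}m_j^\pm\,d\beta,\qquad
\Theta_\pm(t):=\int_{S_\pm(t)}\big(\pm v'\cos\beta-2s'\sin\beta\big)\,d\beta .
\end{equation}
If $2\tan\beta<k_\pm^\to(t)$, then $\phi_\beta^\pm$ is larger at some point ahead of $t$ than at $\gamma(t)$. Hence $S_\pm(t)$ contains $(0,\beta_\pm)$, where $\beta_\pm=\min\{\beta_0,\arctan(k_\pm^\to(t)/2)\}$.

\emph{Step 3. A pointwise bound.} We claim that almost everywhere
\begin{equation}\label{pt}
\Theta_++\Theta_-\le1-s'-(s')_+\sum_\pm(1-\cos\beta_\pm).
\end{equation}
At most one of $\pm v'$ is positive. So if $s'<0$, the left side is at most $|v'|\sin\beta_0+4|s'|(1-\cos\beta_0)\le1-s'$.

If $s'\ge0$, the integrand of $\Theta_\pm$ can change sign only from positive to negative. Therefore, for some $b\in[\beta_\pm,\beta_0]$, $\Theta_\pm$ is at most the integral over $(0,b)$, which equals $\pm v'\sin b-2s'(1-\cos b)$. Since $|v'|\sin b+s'\cos b\le1$,
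\[ \Theta_\pm\le(1-s')\mathbf 1_{\{\pm v'>0\}}-s'(1-\cos b). \]
Adding the two bounds and using $b\ge\beta_\pm$ proves \eqref{pt}.

\emph{Step 4. Conclusion.} We have $1-\cos\beta_\pm\ge\frac14\vartheta(k)$ for $k=k_\pm^\to$. This is clear if $\beta_\pm=\beta_0$. Otherwise $1-\cos\beta_\pm\ge\frac12\sin^2\beta_\pm=k^2/(8+2k^2)$. Thus \eqref{sun} and \eqref{pt} give
\[ \int_0^L\sum_\pm\vartheta(k_\pm^\to)(s')_+\,dt\le4(L-T)+4\sum_j\int_0^{\beta_0}(m_j^++m_j^-)\,d\beta . \]
Reflecting $x\mapsto T-x$ and reversing time gives the same estimate for $k_\pm^\leftarrow$, with $-\phi_\beta^\mp$ in place of $\phi_\beta^\pm$.

In the sum of the two estimates, the four terms belonging to $\Gamma_j$ add up to the oscillation of $\phi_\beta^+$ plus the oscillation of $\phi_\beta^-$ on $\Gamma_j$. For a unit vector $u$ we have $|\phi^+_\beta(u)|+|\phi^-_\beta(u)|\le2\max(\cos\beta,2\sin\beta)$, and
\[ \int_0^{\beta_0}\max(\cos\beta,2\sin\beta)\,d\beta=\sqrt5-\tfrac32<1 . \]
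The branches therefore contribute at most $8\ell$, which proves \eqref{four}.
\end{proof}

\subsection{High dimensions}
Let $A_hg(t)=\frac1h\int_t^{t+h}g$ for $h\ne0$, and let $\preceq$ denote the order on symmetric matrices. We need the following inequality, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:max}
Let $m$ be a finite measure on $\R\times\R^n$ such that $\int_{B\times\R^n}yy^T\,dm\preceq|B|\,I$ for all Borel $B\subset\R$. Then for $g\in L^2(\R;\R^n)$
\[ \Big\|\sup_{h\ne0}|y\cdot A_hg(t)|\Big\|_{L^2(m)}\le K_n\|g\|_2,\qquad K_n=\frac1\pi\log n+C\log\log(n+2). \]
\end{lemma}

We apply it to the chords along which the curve advances at nearly unit speed. The remaining chords turn out to have a cost independent of the dimension.

\begin{proposition}\label{prop:high}
For every $\mu\in\mathcal M_d$, every branched curve and $0<\eta\le\frac12$,
\[ G(\Gamma)\le\Big(\frac{K_n}{1-\eta}+\frac{10}{\sqrt\eta}\Big)^2\lin\,\Delta . \]
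If every $\mu_x$ is Gaussian, $K_n$ may be replaced by an absolute constant.
\end{proposition}

Cases (iii) and (iv) of Theorem \ref{thm:min} follow with $\eta=\min\{\frac12,(\log d)^{-2/3}\}$ and $\eta=\frac12$, respectively.

\begin{proof}
Multiplying $\mu$ by a constant, we assume $\lin=2$, so that $\alpha\Sigma\preceq I$. By running out and back along each branch we parametrize all of $\Gamma$ by one unit-speed curve. We call it $\gamma=(s,v)$ again, and define $t_x$ and $f$ from it. Put $g=v'$ and $\chi=1-s'$, both extended by zero. On the original trunk $|v'|^2\le2(1-s')$, and the added time is $2\ell$. Hence
\[ \int\chi\le2\Delta,\qquad\|g\|_2^2\le2\Delta . \]

\emph{Step 1. The exceptional set.} Let $\rho(x)$ be the largest $\rho\ge0$ with $\int_{t_x-\rho}^{t_x+\rho}\chi\ge\eta\rho$. Let $B=\{x:\rho(x)>0\}$, and let $O$ be the union of the intervals $(t_x-\rho(x),t_x+\rho(x))$. The mean of $\chi$ on each of them is at least $\eta/2$. By \eqref{cov} and the covering property,
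\begin{equation}\label{bad}
|B|\le|O|\le8\Delta/\eta .
\end{equation}

\emph{Step 2. Recentering.} Write $f(x)=|f(x)|\,u(x)$ with $u(x)$ a measurable unit vector, and set $w=(|f|-\rho)_+u$. Let $r=r(x,t)=|\gamma(t)-(x,0)|$. With the convention $0/0=0$, define
\[ X(x,y)=\sup_{h\ne0}|y\cdot A_hg(t_x)|,\qquad V(x,y)=\sup_{|t-t_x|\le\rho(x)}\frac{|y\cdot v(t)|}{r(x,t)} . \]
We claim that, for all $t$ in the domain of $\gamma$,
\begin{equation}\label{Z}
|y\cdot(v(t)-w(x))|\le rZ,\qquad Z:=\frac X{1-\eta}+\mathbf 1_B\,\big(2|y\cdot u|+V\big).
\end{equation}
Let $h=t-t_x$. If $|h|>\rho$, the definition of $\rho$ gives $r\ge|s(t)-x|\ge(1-\eta)|h|\ge\rho/2$. Since $v(t)-w=hA_hg(t_x)+\min(|f|,\rho)u$, the claim follows. If $|h|\le\rho$ and $x\in B$, it follows from $|w|\le|v(t)|\le r$. In the remaining case $h=\rho=0$ and $v(t)=w$.

By \eqref{Z},
\[ |y|^2-|(x,y)-\gamma(t)|^2=2y\cdot v(t)-r^2\le2y\cdot w(x)+Z^2. \]
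The term $y\cdot w(x)$ has integral zero, so $G(\Gamma)\le\|Z\|^2_{L^2(\mu)}$.

\emph{Step 3. The short chords.} Fix $x\in B$ and $\eps>0$, and let $\psi(t)=v(t)/\sqrt{r^2+\eps^2}$. This is a block of the unit vector in the direction of $(s-x,v,\eps)$, so $|\psi|\le1$ and $|\psi'|\le(r^2+\eps^2)^{-1/2}$. Let $O'$ be the part of $O$ in the domain of $\gamma$. For $|t-t_x|\le\rho(x)$,
\[ (y\cdot\psi(t))^2\le(y\cdot\psi(t_x))^2+2\int_{O'}|y\cdot\psi|\,|y\cdot\psi'|\,dt . \]
Since $\alpha\Sigma\preceq I$, the integral of the right side against $\alpha(x)\mu_x$ is at most
\[ 1+2\int_{O'}\frac{|v(t)|}{|v(t)|^2+(s(t)-x)^2+\eps^2}\,dt . \]
The last integrand has integral at most $\pi$ in $x$. Integrating over $B$ and letting $\eps\downarrow0$ gives $\|\mathbf 1_BV\|_{L^2(\mu)}^2\le(1+2\pi)|O|$. Also $\|\mathbf 1_B\,y\cdot u\|_{L^2(\mu)}^2\le|B|$. By \eqref{bad}, the second term of $Z$ has norm at most $5|O|^{1/2}\le10\sqrt{2\Delta/\eta}$.

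\emph{Step 4. The long chords.} By \eqref{cov}, Lemma \ref{lem:max} applies to the image of $\mu$ under $(x,y)\mapsto(t_x,y)$. Thus $\|X\|_{L^2(\mu)}\le K_n\sqrt{2\Delta}$, which proves the first assertion.

If $\mu_x$ is Gaussian, adding an independent centered Gaussian vector to $\sqrt{\alpha(x)}\,y$ produces a standard Gaussian vector $\zeta$. The function $X^2$ is convex and $2$-homogeneous in $y$. Jensen's inequality, \eqref{cov} and the scalar Hardy--Littlewood maximal inequality give
\[ \|X\|_{L^2(\mu)}^2\le\mathbb E\int\sup_{h}|A_h(\zeta\cdot g)|^2\,dt\le C\,\mathbb E\|\zeta\cdot g\|_2^2=C\|g\|_2^2. \qedhere \]
\end{proof}

\section{Stable segments that are not minimizers}\label{sec:ex}

In this section we prove Theorem \ref{thm:ex}. We first reduce it to finding a pattern of noise adapted to one function, and then give the three patterns.

\subsection{Rescaling a pattern}
Let $\hat\mu=\hat\alpha\,dx\,\hat\mu_x$ be data as in Section \ref{sec:basic} over a compact interval $J$, and let $F:J\to\R^n$ be Lipschitz and nonconstant. Define
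\begin{equation}\label{Q}
Q=\int\max_{h:\,x+h\in J}\big(2y\cdot(F(x+h)-F(x))-h^2\big)\,d\hat\mu(x,y).
\end{equation}
The choice $h=0$ shows that the integrand is nonnegative.

\begin{lemma}\label{lem:scale}
Suppose $\lin(\hat\mu)=2$ and $Q>c\int_J|F'|^2$. Then there is $\mu\in\mathcal M_d$ with $\lin(\mu)=2$, all of whose pairs $(\alpha(x),\mu_x)$ occur in $\hat\mu$, which admits functions $f_k$ as in Theorem \ref{thm:ex}.
\end{lemma}

\begin{proof}
Reflecting $\hat\mu$ and $F$ across an endpoint of $J$ doubles $\int|F'|^2$ and at least doubles $Q$. After subtracting a constant, we may thus assume $J=[0,T]$ and $F(0)=F(T)=0$.

Divide $[0,T]$ into cells $[x_k,x_k+\eps_kT]$ with $\eps_k=2^{-k}$, $k\ge1$. On the $k$-th cell let $\xi=(x-x_k)/\eps_k$, $\alpha(x)=\hat\alpha(\xi)$ and $\mu_x=\hat\mu_\xi$. Let $f_k=\eps_k^2F(\xi)$ on this cell and $f_k=0$ elsewhere. Then $\|f_k'\|_\infty\to0$, and the graph $\Gamma$ of $f_k$ has length at most $T+\frac12\eps_k^3\int|F'|^2$.

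Data outside the cell satisfy $d(z,\Gamma)\le|y|$. For data in the cell, and $\xi+h\in J$, the point of $\Gamma$ above $x+\eps_kh$ gives
\[ |y|^2-d(z,\Gamma)^2\ge\eps_k^2\big(2y\cdot F(\xi+h)-h^2\big)-\eps_k^4\|F\|_\infty^2 . \]
Since $y\cdot F(\xi)$ integrates to zero, $G(\Gamma)\ge\eps_k^3Q-O(\eps_k^5)$. For large $k$ this exceeds $2c$ times the added length.
\end{proof}

\begin{example}\label{ex:skew}\emph{Skewed noise in the plane.}
Let $J=[-1,1]$, $b=\sqrt2-1$ and $0<\eps<b^2$. Let $F_0$ be the continuous odd function equal to $\sqrt x$ on $[\eps,1]$ and linear on $[-\eps,\eps]$. For $|x|\ge\eps/b^2$ take $h=-(1+b^2)x$. Then
\[ D(x):=\frac{F_0(x+h)-F_0(x)}h=\frac{1+b}{1+b^2}\,|x|^{-1/2}=(1+\sqrt2)F_0'(x). \]
Let $F=\eta F_0$. Put $Y=h/(\eta D)$ for these $x$, and $Y=1$ for the others. Let $\hat\alpha=1$ and
\[ \hat\mu_x=\frac1{1+Y^2}\,\delta_Y+\frac{Y^2}{1+Y^2}\,\delta_{-1/Y}. \]
This law has mean $0$ and variance $1$, and $\hat\mu$ has compact support. For $|x|\ge\eps/b^2$ and $y=Y$, the integrand in \eqref{Q} is at least $h^2=\eta^2D^2Y^2$. Since $|Y|\to\infty$ as $\eta\to0$,
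\[ \liminf_{\eta\to0}\frac Q{\int_J|F'|^2}\ge(1+\sqrt2)^2\,\frac{\int_{\eps/b^2\le|x|\le1}|F_0'|^2}{\int_J|F_0'|^2}. \]
Both integrals equal $\frac12\log\frac1\eps+O(1)$. Letting $\eps\to0$ proves Theorem \ref{thm:ex}(i) for $d=2$. For larger $d$ we embed the plane in $\R^d$.
\end{example}

\subsection{Patterns with many scales}
The other two examples use a function whose slopes at successive scales form a prescribed martingale.

\begin{lemma}\label{lem:lam}
Let $g_1,\dots,g_N$ be an $\R^n$-valued martingale on a finite probability space $\Omega$, whose last $\sigma$-algebra is discrete. Let $K,\eta>0$. There exist an interval $J$, a piecewise constant map $\omega:J\to\Omega$ carrying normalized Lebesgue measure to the given probability, numbers $R_1,\dots,R_N\ge N$, and a set $J'\subset J$ with $|J'|\ge(1-\eta)|J|$, such that a primitive $F$ of $g_N\circ\omega$ has the following property. If $x\in J'$ and $|h|\le KR_k$, then $x+h\in J$ and
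\[ |F(x+h)-F(x)-h\,g_k(\omega(x))|\le\eta R_k . \]
\end{lemma}

\begin{proof}
Start with $[0,1]$, labelled by $\Omega$, and $F_0(x)=x\,\mathbb Eg_1$. At stage $k$, cut each labelled interval into many equal pieces. Divide each piece among the atoms of the $k$-th $\sigma$-algebra contained in its label, in proportion to their probabilities. Let $F_k$ have slope $g_k$ on the new intervals, with $F_k(0)=0$.

By the martingale property, $F_k=F_{k-1}$ at the ends of the pieces. With short enough pieces, $\|F_k-F_{k-1}\|_\infty\le\eta R_j/(2N)$ for all $j<k$. Next choose $R_k$ so small that the points within $KR_k$ of an endpoint of a stage $k$ interval have measure at most $\eta/N$, and exclude them from $J'$.

For $x\in J'$ the function $F_k$ is affine within distance $KR_k$ of $x$, and $\|F_N-F_k\|_\infty\le\eta R_k/2$. This gives the estimate for $F=F_N$. A common dilation of $J$, $F$ and the $R_k$ makes all $R_k\ge N$.
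\end{proof}

If $x\in J'$, $y=R_k\zeta$ and $|\zeta\cdot g_k|\le K$, the choice $h=y\cdot g_k$ shows that the integrand in \eqref{Q} is at least
\begin{equation}\label{select}
R_k^2\big((\zeta\cdot g_k)^2-2\eta|\zeta|\big),\qquad g_k=g_k(\omega(x)).
\end{equation}

\begin{example}\label{ex:gauss}\emph{Gaussian noise with varying variance.}
Let $\Omega=\{1,\dots,N\}$ with the uniform measure, and $g_N(j)=j^{-1/2}$. Let the $k$-th $\sigma$-algebra have as atoms $\{1,\dots,N-k+1\}$ and the remaining singletons. For $k(j)=N-j+1$,
\[ g_{k(j)}(j)=\frac1j\sum_{i\le j}i^{-1/2}=2j^{-1/2}+O(j^{-1}). \]
Apply Lemma \ref{lem:lam}. With $k=k(\omega(x))$, let $\hat\mu_x$ be the centered Gaussian of variance $R_k^2$, and $\hat\alpha(x)=R_k^{-2}$. Then $\hat\alpha H^2\equiv1$. We integrate \eqref{select} over $x\in J'$ and $|\zeta|\le K$, and let $K\to\infty$ and $\eta\to0$. This gives
\[ \liminf\frac Q{\int_J|F'|^2}\ge\frac{\sum_{j\le N}g_{k(j)}(j)^2}{\sum_{j\le N}1/j}=4-O\Big(\frac1{\log N}\Big), \]
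which proves Theorem \ref{thm:ex}(ii).
\end{example}

\begin{example}\label{ex:high}\emph{Isotropic noise in high dimensions.}
Let $S$ be the upper triangular $n\times n$ matrix of ones, with columns $S_1,\dots,S_n$. Then $(S^TS)^{-1}$ is the second difference matrix with one Dirichlet and one Neumann end, whose eigenvalues are $4\sin^2\frac{(2j-1)\pi}{4n+2}$, $j=1,\dots,n$. By the polar decomposition there is an orthonormal basis $u_1,\dots,u_n$ for which $\sum_ku_k\cdot S_k$ is the sum of the singular values of $S$. Thus
\begin{equation}\label{nuc}
\sum_{k=1}^nu_k\cdot S_k\ge\sum_{j=1}^n\frac{2n+1}{\pi(2j-1)}\ge\frac n\pi\log(2n+1).
\end{equation}

Let $\Omega=\{-1,1\}^n$ with the uniform measure, and let $D_\omega$ be the diagonal matrix with entries $\omega_j$. Apply Lemma \ref{lem:lam} to the martingale $g_k=D_\omega S_k$, with $N=n$ and $K=\sqrt n$. Consider the law with mass $1/(2R_k^2)$ at each of the points $\pm R_ku_k$ and the remaining mass at $0$. It is symmetric and has covariance $I$. Let $\hat\mu_x$ be its image under $D_{\omega(x)}$, and $\hat\alpha=1$.

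We have $|F'|^2=n$. By \eqref{select}, the Cauchy--Schwarz inequality and \eqref{nuc},
\[ \liminf_{\eta\to0}\frac Q{\int_J|F'|^2}\ge\frac1n\sum_{k=1}^n(u_k\cdot S_k)^2\ge\frac{\log^2(2n+1)}{\pi^2}. \]
This proves Theorem \ref{thm:ex}(iii). Here the noise laws at different points differ only by reflections of the coordinates.
\end{example}

\section{Discussion and conclusions}\label{sec:dc}

We have found how far the stability criterion of \cite{KS} can be strengthened for centered orthogonal noise around a segment. If only a bound on $\alpha H^2$ is known, the smallest penalty which guarantees that the segment is a minimizer is $6+4\sqrt2\approx11.66$ times that bound, whereas linear stability requires twice the bound. If only $\alpha\|\Sigma\|$ is known, no multiple independent of the dimension suffices. One does suffice for Gaussian noise, by Theorem \ref{thm:min}(iv). Example \ref{ex:high} has the same linear density and the same first two noise moments as standard Gaussian noise, so these quantities do not determine $\glob$ even up to an absolute constant.

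These are worst-case statements. In our examples the law of the noise changes over distances much shorter than its amplitude. In Example \ref{ex:gauss} both the density and the variance vary, unlike in the Gaussian example of \cite{KS}. We have not determined the best constant in Theorem \ref{thm:min}(iv), and we do not treat curved stationary configurations or minimality among multiple curves.

\subsection{Relation to other work}
The closest work is \cite{KS}, from which we take the second variation and the threshold $\lin$. Lu and Slep\v{c}ev \cite{LS} and Delattre and Fischer \cite{DF1} establish properties that minimizers must have, such as bounds on total curvature and injectivity in the plane. Delattre and Fischer \cite{DF2} study recovery of a generating curve as the noise tends to zero, whereas our noise is fixed. Tilli \cite{Til} gave explicit global minimizers for the planar average-distance problem with a length constraint and the first power of the distance: a sufficiently short $C^{1,1}$ curve is optimal for the uniform measure on a suitable tubular neighborhood. His curves may bend, but his data are uniform.

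The constants come from harmonic analysis. Grafakos and Montgomery-Smith \cite{GM} showed that $1+\sqrt2$ is the norm of the uncentered maximal operator on $L^2(\R)$, and Example \ref{ex:skew} uses their extremal profile $|x|^{-1/2}$. The number $4$ is the constant in the inequalities of Hardy and Doob. Lemma \ref{lem:lam} is a version of the standard lamination construction. The logarithmic dependence on dimension in Lemma \ref{lem:max} is that of the vector Carleson embedding theorem, whose sharp order was established by Nazarov, Pisier, Treil and Volberg \cite{NPTV}. Example \ref{ex:high} rests on the classical logarithmic growth of triangular truncation \cite{KP}. Our contribution is to show that these inequalities govern the nonconvex functional \eqref{ppc}, exactly in the plane and to leading order in high dimensions.

\appendix
\section{Proof of the maximal inequality}\label{app}

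We need the leading coefficient in Lemma \ref{lem:max}, so we include a proof. It uses the Bellman function with a parameter from \cite{NPTV} (see also \cite{CT}), the Mellin transform method of \cite{CM}, and a splitting of the semigroup in the spirit of \cite{Rota}. We begin with a rational approximation modelled on Zolotarev's extremal functions.

\begin{lemma}\label{lem:rat}
For small $\kappa>0$ there are finitely many $c_k\in\R$ and $z_k>0$ such that
\[ \max_{0\le t\le1}\Big|1-\sum_k\frac{c_k}{t+z_k}\Big|\le\kappa^{-C}\exp\Big(-\frac{\pi^2}{2\kappa}\Big),\qquad\sum_k\frac{|c_k|}{\sqrt{z_k}}\le\frac\pi\kappa+C\log\frac1\kappa . \]
\end{lemma}

\begin{proof}
Let $U=\log\frac1\kappa$, $N=\lceil U/\kappa\rceil$, $u_j=(j-\frac12)\kappa$ and $w_j=1/\cosh u_j$. Comparison with an integral shows that $a:=2\sum_{j=1}^{2N}w_j$ satisfies $1/\kappa\le a\le\pi/\kappa+2$. Define
\[ b(w)=\prod_{j=1}^{2N}\frac{w-w_j}{w+w_j},\qquad R(w^2)=\frac2{b(w)+b(w)^{-1}} . \]
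Since $b(-w)=1/b(w)$, $R$ is a rational function of degree at most $2N$, and $R(\infty)=1$.

For $\xi>0$ we have $R(-\xi^2)=1/\cos\phi(\xi)$, where $\phi(\xi)=2\sum_j\arctan(w_j/\xi)$ decreases from $2N\pi$ to $0$. Let $\phi(\xi_k)=(k-\frac12)\pi$ for $k=1,\dots,2N$. The points $-\xi_k^2$ are then all the poles of $R$, and
\[ R(t)=1-\sum_k\frac{c_k}{t+\xi_k^2},\qquad|c_k|=\frac{2\xi_k}{|\phi'(\xi_k)|}. \]
As $w_j\le1$, we have $|\phi'(\xi)|\ge a/(1+\xi^2)$. As $\phi(\xi)\le a/\xi$, we have $\xi_k\le a/(\pi(k-\frac12))$. Using $\sum_{k\ge1}(k-\frac12)^{-2}=\pi^2/2$,
\begin{equation}\label{res}
\sum_k\frac{|c_k|}{\xi_k}\le\frac2a\sum_k(\xi_k^2+1)\le a+\frac{4N}a\le\frac\pi\kappa+CU .
\end{equation}

For $w=1/\cosh u$ with $0\le u\le U$,
\[ |b(w)|=\prod_{j=1-2N}^{2N}\tanh\frac{|u-u_j|}2 . \]
At least $N$ of these $u_j$ lie on each side of $u$, and the $i$-th one on either side is within distance $i\kappa$. Since $\int_0^\infty\log\tanh\frac u2\,du=-\pi^2/4$,
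\[ \log|b(w)|\le2\sum_{i=1}^N\log\tanh\frac{i\kappa}2\le\frac2\kappa\int_\kappa^U\log\tanh\frac u2\,du\le-\frac{\pi^2}{2\kappa}+CU . \]
As $|R(w^2)|\le2|b(w)|$, the function $R$ is as small as required on $[t_0,1]$, where $t_0=\cosh^{-2}U\le4\kappa^2$. Finally we replace $R(t)$ by $R(t_0+(1-t_0)t)$. This moves the poles to points $-z_k\le-\xi_k^2$ and divides each $c_k$ by $1-t_0$, so \eqref{res} persists with a larger $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
The hypothesis implies
\begin{equation}\label{triv}
\|y\cdot\Psi(t)\|_{L^2(m)}\le\|\Psi\|_2\qquad\text{for }\Psi\in L^2(\R;\mathbb C^n).
\end{equation}
By continuity in $h$ and monotone convergence we may restrict $h$ to a finite set. By density we may then take $g$ to be a Schwartz function. Let $h=h(t,y)$ be a measurable choice of the maximizer.

\emph{Step 1. Passing to the Poisson semigroup.} Let $P_\tau$ be the Poisson semigroup on $\R$. The operator $A_h-P_{|h|}$ has Fourier multiplier $D(h\xi)$, where $D(u)=(\exp(iu)-1)/(iu)-\exp(-|u|)$. We have
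\[ |D(u)|\le C\min(|u|,|u|^{-1}),\qquad|uD'(u)|\le C\min(|u|,1). \]
Decompose $\sigma\mapsto D(\pm\exp\sigma)$ by a smooth partition of unity at the integers. The $j$-th piece $D_j$ satisfies $\|\widehat{D_j}\|_1\le C\|D_j\|_2^{1/2}\|D_j'\|_2^{1/2}\le C\exp(-|j|/2)$. Hence $D(\pm u)=\int c_\pm(\theta)u^{i\theta}d\theta$ for $u>0$, with $c_\pm\in L^1(\R)$. For $\pm h>0$ this gives
\[ A_hg-P_{|h|}g=\int|h|^{i\theta}\,\Psi_\theta^\pm\,d\theta,\qquad\widehat{\Psi^\pm_\theta}(\xi)=c_{\pm\operatorname{sgn}\xi}(\theta)\,|\xi|^{i\theta}\,\hat g(\xi). \]
By Minkowski's inequality and \eqref{triv}, replacing $A_h$ with $P_{|h|}$ costs at most $C\|g\|_2$.

Let $2\tau_1<\dots<2\tau_N$ be the values of $|h|$. Let $W_k$ be the density of the matrix measure $B\mapsto\int_{\{t\in B,\ |h|=2\tau_k\}}yy^Tdm$. Then $W_k\succeq0$ and $\sum_kW_k\preceq I$. Put $a_k=P_{\tau_k}W_k$ and $g_k=P_{\tau_k}g$. By Jensen's inequality and the symmetry of the Poisson kernel,
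\begin{equation}\label{rota}
\|y\cdot P_{|h|}g\|_{L^2(m)}^2=\sum_k\int|W_k^{1/2}P_{\tau_k}g_k|^2\,dt\le\sum_k\int|a_k^{1/2}g_k|^2\,dt .
\end{equation}

\emph{Step 2. A bound for resolvents.} For $0\le\theta\le1$ let $M_{k,\theta}=P_{\tau_k}(W_1+\dots+W_{k-1}+\theta W_k)$, so that $0\preceq M_{k,\theta}\preceq I$. Define a seminorm on $C[0,1]$ by
\[ \mathcal N(\varphi)^2=\sum_k\int_0^1\!\!\int|a_k^{1/2}\varphi(M_{k,\theta})g_k|^2\,dt\,d\theta . \]
The right side of \eqref{rota} is $\mathcal N(1)^2$.

For $z>0$ let $\Phi_k(\theta)=\int g_k\cdot(z+M_{k,\theta})^{-1}g_k\,dt\ge0$. Then
\[ -\Phi_k'(\theta)=\int|a_k^{1/2}(z+M_{k,\theta})^{-1}g_k|^2\,dt . \]
The function $g\cdot(z+M)^{-1}g=\sup_\xi\,(2\xi\cdot g-\xi\cdot(z+M)\xi)$ is jointly convex in $(M,g)$. Moreover $(M_{k+1,0},g_{k+1})=P_{\tau_{k+1}-\tau_k}(M_{k,1},g_k)$. Jensen's inequality therefore gives $\Phi_{k+1}(0)\le\Phi_k(1)$. Since $\Phi_1(0)\le\|g\|_2^2/z$, telescoping yields
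\begin{equation}\label{resolvent}
\mathcal N\Big(\frac1{z+\cdot}\Big)\le\frac{\|g\|_2}{\sqrt z}.
\end{equation}
Applying this with $z=1$ to the matrices $\frac1n(\tr W_k)I$ in place of $W_k$, we find $\sum_k\int(\tr a_k)|g_k|^2\le4n\|g\|_2^2$. Consequently
\begin{equation}\label{crude}
\mathcal N(\varphi)\le2\sqrt n\,\|\varphi\|_\infty\|g\|_2 .
\end{equation}

\emph{Step 3. Conclusion.} For bounded $n$, \eqref{crude} proves the lemma. For large $n$ choose $\kappa$ with $\pi^2/\kappa=\log n+C'\log\log n$, where the absolute constant $C'$ is so large that the error in Lemma \ref{lem:rat} is at most $n^{-1/2}$. By \eqref{resolvent}, \eqref{crude} and the triangle inequality,
\[ \mathcal N(1)\le\Big(\sum_k\frac{|c_k|}{\sqrt{z_k}}+2\Big)\|g\|_2\le\Big(\frac1\pi\log n+C\log\log n\Big)\|g\|_2 . \qedhere \]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BOS} G. Buttazzo, E. Oudet, and E. Stepanov, \emph{Optimal transportation problems with free Dirichlet regions}, in Variational Methods for Discontinuous Structures, Birkh\"auser, Basel, 2002, pp.~41--65.

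\bibitem{CM} M. Cowling and G. Mauceri, \emph{On maximal functions}, Rend. Sem. Mat. Fis. Milano, 49 (1979), pp.~79--87.

\bibitem{CT} A. Culiuc and S. Treil, \emph{The Carleson embedding theorem with matrix weights}, arXiv:1508.01716.

\bibitem{DF1} S. Delattre and A. Fischer, \emph{On principal curves with a length constraint}, Ann. Inst. Henri Poincar\'e Probab. Stat., 56 (2020), pp.~2108--2140.

\bibitem{DF2} S. Delattre and A. Fischer, \emph{Estimation via length-constrained generalized empirical principal curves under small noise}, arXiv:1911.06728.

\bibitem{DS} T. Duchamp and W. Stuetzle, \emph{Extremal properties of principal curves in the plane}, Ann. Statist., 24 (1996), pp.~1511--1520.

\bibitem{GK} L. Grafakos and J. Kinnunen, \emph{Sharp inequalities for maximal functions associated with general measures}, Proc. Roy. Soc. Edinburgh Sect. A, 128 (1998), pp.~717--723.

\bibitem{GM} L. Grafakos and S. Montgomery-Smith, \emph{Best constants for uncentred maximal functions}, Bull. London Math. Soc., 29 (1997), pp.~60--64.

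\bibitem{HS} T. Hastie and W. Stuetzle, \emph{Principal curves}, J. Amer. Statist. Assoc., 84 (1989), pp.~502--516.

\bibitem{KKLZ} B. K\'egl, A. Krzy\.zak, T. Linder, and K. Zeger, \emph{Learning and design of principal curves}, IEEE Trans. Pattern Anal. Mach. Intell., 22 (2000), pp.~281--297.

\bibitem{KS} S. Kirov and D. Slep\v{c}ev, \emph{Multiple penalized principal curves: analysis and computation}, J. Math. Imaging Vision, 59 (2017), pp.~234--256. Section numbers refer to arXiv:1512.05010.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math., 34 (1970), pp.~43--68.

\bibitem{LS} X. Y. Lu and D. Slep\v{c}ev, \emph{Average-distance problem for parameterized curves}, ESAIM Control Optim. Calc. Var., 22 (2016), pp.~404--416.

\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil, and A. Volberg, \emph{Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts}, J. Reine Angew. Math., 542 (2002), pp.~147--171.

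\bibitem{Rota} G.-C. Rota, \emph{An ``Alternierende Verfahren'' for general positive operators}, Bull. Amer. Math. Soc., 68 (1962), pp.~95--102.

\bibitem{Til} P. Tilli, \emph{Some explicit examples of minimizers for the irrigation problem}, J. Convex Anal., 17 (2010), pp.~583--595.

\end{thebibliography}

\end{document}
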